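\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\sbp}{\textnormal{\textsc{sbp}}}
\newcommand{\rev}{\mathit{rev}}

\title{A Short Proof That SBP Has Competitive Ratio 5\\ for Revenue Maximization in Online Dial-a-Ride}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online dial-a-ride with revenues, a server of unit capacity tries to earn as much as possible by a deadline $T$ from ride requests that are revealed over time. The \textsc{segmented best path} ($\sbp$) algorithm cuts the available time into $f$ equal segments. Christman et al.\ proved that its competitive ratio is 5, assuming that no edge is longer than a segment and that the optimal schedule earns a bounded amount in the last two segments. We give short proofs of both halves of this theorem under the same assumptions. The upper bound is a direct charging argument with no auxiliary schedules or case analysis, and the lower bound needs only four nodes. Under these assumptions, a few more lines show that the ratio for each fixed $f\ge4$ is exactly $5-2/(\lfloor f/2\rfloor-1)$. For unit revenues, they lower the known factor 4 to 3, again with an additive term linear in $f$.
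\end{abstract}

\section{Introduction}

A dial-a-ride server receives requests to carry a passenger from one location to another. In the online problem it learns of each request only when that request is released. We consider the variant known as ROLDARP, in which every request pays a revenue, the server carries one passenger at a time, and only rides completed by a time limit $T$ count. A taxi driver working a fixed shift is the natural example. With equal revenues, the problem models a service that tries to help as many riders as it can.

\subsection{Related work}

Feuerstein and Stougie~\cite{fs} studied online dial-a-ride with the aims of minimizing completion time and latency. Christman and Forcier~\cite{cf} considered revenue maximization and obtained ratio 2 for uniform edge weights. For weighted graphs, Christman et al.~\cite{atmos17} introduced $\sbp$ and placed its ratio between 4 and 6. These bounds assume that edge weights are at most $T/f$ and that the optimal schedule $\opt$ earns a bounded amount in the last $2T/f$ time units.

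The work closest to ours is that of Christman, Chung, Jaczko, Li, Westvold and Xu~\cite{source}, who showed that the ratio is 5 under the same assumptions. The result later appeared, with Yuen as a further author, in~\cite{iwoca,orf}. For the offline problem, Anthony et al.~\cite{atmos24} proved an upper bound of 5 for $\sbp$ on metric instances with $f\ge2$, and Ye et al.~\cite{ycc} recently obtained a better approximation with a different algorithm. Our comparisons of proofs refer to~\cite{source}. We have not checked the proofs printed in~\cite{iwoca,orf,atmos24}.

\subsection{Our results}

We reprove the main theorem of~\cite{source}, with the same assumptions and the same additive term. The proofs use no earlier results.

For the lower bound (Section~\ref{sec:lb}) we keep two ideas from~\cite{source}: rides slightly longer than half a segment, and short rides that lure $\sbp$ away by paying slightly more. In~\cite{source} the short rides are interleaved with other requests along a path, and a separate lemma verifies that $\opt$ reaches each one after its release. We put all the short rides on one edge, which $\opt$ visits last. Four nodes then suffice, and the timing check is immediate.

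For the upper bound (Section~\ref{sec:ub}), the proof in~\cite{source} removes from $\opt$ the requests that a time-shifted copy of $\sbp$ served \emph{earlier}. It then repairs the windows in which that copy falls behind, using duplicated requests and a case analysis. We remove every request that $\sbp$ serves \emph{at any time}. This costs no more, and each remaining request stays available to $\sbp$ from its release onward, so no repair is needed. This is the standard way to analyze a greedy algorithm, as in Fisher, Nemhauser and Wolsey~\cite{fnw} and Chekuri and Kumar~\cite{ck}. The accounting $5=1+2\cdot2$, and the separate treatment of a ride that crosses a segment boundary, are already in~\cite{source}.

Two further results follow, under the same assumptions, and are not needed for the main theorem. Section~\ref{sec:exact} determines the ratio for each fixed $f\ge4$. Section~\ref{sec:uniform} improves the bound of~\cite{source} for unit revenues from a factor of 4 to a factor of 3, without increasing its additive term, which is linear in $f$.

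\section{Preliminaries}

An instance consists of a complete undirected graph with positive edge weights (travel times), an origin where the server starts at time 0, a time limit $T$, and a finite sequence of requests. Each request has a source, a destination, a release time and a nonnegative revenue. To serve a request, the server picks it up at its source, no earlier than its release time, and delivers it to its destination before picking up another. The revenue is earned on delivery, which must occur by time $T$. We write $\rev(\cdot)$ for the total revenue of a schedule or of a set of requests.

Time is divided into an integer number $f\ge2$ of \emph{segments} of length $X=T/f$. \emph{Throughout, every edge weight is at most $X$.} The triangle inequality is not required.

A \emph{batch} is a set of requests that can be served within $X$ time units if the server may choose its starting point and ignore release times. Empty moves are allowed and count toward this time. By the bound on edge weights, every single request is a batch. Let $m=\lfloor f/2\rfloor-1$, and define the \emph{decision times}
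\[
\tau_i=T-2(m+1-i)X\qquad(i=0,\dots,m).
\]
They are $2X$ apart, $\tau_0$ is $0$ for even $f$ and $X$ for odd $f$, and $\tau_m=T-2X$. A request is \emph{available} at $\tau_i$ if it is released by $\tau_i$ and $\sbp$ has not yet served it. In this notation the algorithm of~\cite{atmos17} reads as follows.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm \textsc{sbp}.} At each decision time $\tau_i$, choose a batch $S_i$ of available requests with maximum revenue, breaking ties arbitrarily. Use the next segment to travel to the first source of $S_i$, and the segment after that to serve $S_i$. If $S_i$ is empty, stay idle for both segments.
}}
\end{center}

Thus $\rev(\sbp)=\sum_{i=0}^m\rev(S_i)$. We say that $\sbp$ is \emph{$\gamma$-competitive} if, for every constant $c$, there is a constant $\beta$ such that $\rev(\opt)\le\gamma\,\rev(\sbp)+\beta$ whenever $\opt$ is an optimal schedule that earns at most $c$ in the last two segments, that is, after time $T-2X$.

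\section{Nonuniform revenues}

Theorems~\ref{thm:lb} and~\ref{thm:ub} together state that the competitive ratio of $\sbp$, taken over all $f$, is 5.

\subsection{Lower bound on SBP}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $f\ge4$ and $m=\lfloor f/2\rfloor-1$. If $\sbp$ is $\gamma$-competitive on instances with $f$ segments, then $\gamma\ge5-2/m$. Hence, if it is $\gamma$-competitive for all $f$, then $\gamma\ge5$. This holds even on metric instances where $\opt$ earns nothing in the last two segments.
\end{theorem}

\begin{proof}
Let $h=6m$, $X=2h$ and $T=fX$. Take four nodes $a,b,u,v$, with origin $a$. The edge $uv$ has weight 1 and all other edges have weight $h+1$, so the weights form a metric and are at most $X$. For $B>0$, issue
\begin{itemize}
\item $4m-2$ \emph{long} requests of revenue $B$, alternately from $a$ to $b$ and from $b$ to $a$, all released at time $\tau_0+1$;
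\item $m$ \emph{short} requests of revenue $B+1$ from $u$ to $v$, the $i$th released at time $\tau_{i-1}+1$.
\end{itemize}

A batch containing a long request contains nothing else, since a second request would force a second traversal of weight $h+1$, and $2(h+1)>X$. Nothing is available at $\tau_0$. By induction, at each $\tau_i$ with $i\ge1$ the available requests are the long ones and the $i$th short one, and $\sbp$ chooses the short one. So $\rev(\sbp)=m(B+1)$.

Let $\opt$ wait until $\tau_0+1$, serve the long requests back to back, and move to $u$. It arrives at time $\tau_0+1+(4m-1)(h+1)$, after the last release at $\tau_0+1+4(m-1)h$. It then serves the short requests in $2m-1$ time units, finishing at
\[
\tau_0+(4m-1)h+6m-1<\tau_0+4mh=T-2X.
\]
This schedule serves every request, so it is optimal, and it earns nothing in the last two segments. Its revenue is $(5m-2)B+m$. If $\gamma<5-2/m$, then $\rev(\opt)-\gamma\,\rev(\sbp)\to\infty$ as $B\to\infty$.
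\end{proof}

Repeated requests are only a convenience. The same proof works with the long requests laid along one path from the origin and the short ones along a disjoint path, using weight 1 between nodes of the second path and $h+1$ elsewhere.

\subsection{Upper bound on SBP}\label{sec:ub}

The idea is that whatever $\opt$ picks up between two decision times, and $\sbp$ never serves, fits into four batches. Each of these was a candidate at the later decision time.

\begin{theorem}\label{thm:ub}
If $\opt$ earns at most $c$ in the last two segments, then
\[
\rev(\opt)\le5\,\rev(\sbp)+c.
\]
\end{theorem}

\begin{proof}
Let $M$ be the set of requests that $\opt$ completes by time $T-2X$ and that $\sbp$ never serves. Every other request of $\opt$ is either served by $\sbp$ or counted in $c$, so
\begin{equation}\label{eq:missed}
\rev(\opt)\le\rev(\sbp)+\rev(M)+c.
\end{equation}
Let $M_i$ consist of the requests of $M$ that $\opt$ picks up during $(\tau_i-2X,\tau_i]$. These intervals are disjoint and cover $[0,T-2X]$, so $M_0,\dots,M_m$ partition $M$. Every request of $M_i$ is released by $\tau_i$ and never served by $\sbp$, so it is available at $\tau_i$.

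Cut $(\tau_i-2X,\tau_i]$ into two halves of length $X$, and consider the requests of $M_i$ picked up in one half. The last of them is a batch by itself. The others are all delivered before the last is picked up, hence within that half. So they too form a batch: follow the route of $\opt$, driving empty wherever it carries any other request.

Thus $M_i$ is the union of at most four batches available at $\tau_i$, and the choice of $S_i$ gives $\rev(M_i)\le4\,\rev(S_i)$. Summing over $i$ yields $\rev(M)\le4\,\rev(\sbp)$, and \eqref{eq:missed} completes the proof.
\end{proof}

The proof does not use optimality. In particular, $\sbp$ earns at least one fifth as much as any schedule that finishes by time $T-2X$, which is the resource augmentation form of the theorem in~\cite{source}.

\subsection{The exact ratio for fixed $f$}\label{sec:exact}

A closer look at the first and last decisions shows that Theorem~\ref{thm:lb} is tight for every $f\ge4$. For even $f$ the value $5-2/m$ equals $5-4/(f-2)$, which is the lower bound found in~\cite{source}.

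\begin{theorem}\label{thm:exact}
Let $f\ge4$ and $m=\lfloor f/2\rfloor-1$. If $\opt$ earns at most $c$ in the last two segments, then $\rev(\opt)\le(5-2/m)\,\rev(\sbp)+c$.
\end{theorem}

\begin{proof}
Write $b_i=\rev(S_i)$. This time let $M$ be the set of requests that $\opt$ completes by $\tau_m$ and that lie outside $S_0\cup\dots\cup S_{m-1}$, and define $M_i$ as before. The requests of $M_i$ are available at both $\tau_i$ and $\tau_m$. For $0<i<m$, the split into four batches therefore gives
\[
\rev(M_i)\le4\min(b_i,b_m)\le\Bigl(4-\frac2m\Bigr)b_i+\frac2m\,b_m.
\]
Two batches suffice for $M_0$, because its pickups lie in $[0,\tau_0]$ and $\tau_0\le X$. Three suffice for $M_m$, because the requests picked up in its second half are all delivered by $\tau_m$ and so form one batch. Hence
\[
\rev(\opt)-c\le\sum_{i<m}b_i+\rev(M)
\le3b_0+\Bigl(5-\frac2m\Bigr)\sum_{0<i<m}b_i+\Bigl(3+\frac{2(m-1)}m\Bigr)b_m.
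\]
Every coefficient on the right is at most $5-2/m$.
\end{proof}

\section{Uniform revenues}\label{sec:uniform}

For unit revenues, Theorem~6 of~\cite{source} bounds $\rev(\opt)$ by $4\,\rev(\sbp)+2\lceil f/2\rceil+c$. The proof of Theorem~\ref{thm:ub} already contains a stronger bound.

\begin{theorem}\label{thm:uniform}
If every request has revenue 1 and $\opt$ earns at most $c$ in the last two segments, then $\rev(\opt)\le3\,\rev(\sbp)+2\lfloor f/2\rfloor+c$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:ub} splits $M_i$ into two available batches and at most two single requests, so $\rev(M_i)\le2\,\rev(S_i)+2$. Sum over the $\lfloor f/2\rfloor$ decision times and apply~\eqref{eq:missed}.
\end{proof}

\end{document}
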